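\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}
\newcommand{\eps}{\varepsilon}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\sbit}{\{-1,1\}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tO}{\widetilde{O}}

\title{Exact Inference at the Cost of the Active Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
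A ReLU layer with $n$ inputs and $s$ neurons takes $O(ns)$ operations to evaluate. If only $k$ neurons fire on each input, one would hope to pay only for those $k$. The difficulty is that the active set changes with the input, and finding it seems to require the very computation one wants to avoid.

We prove that every layer that is $k$-sparse throughout its domain can be evaluated \emph{exactly} in time $\tO(k(n+s))$. For $s=\Theta(n)$ this is the full speedup $s/k$, up to logarithmic factors. The weights are arbitrary, and no margin is assumed. On the unit sphere, a randomized data structure of linear size achieves this bound on every input. On the hypercube with uniform inputs, it is enough to keep the $\tO(k)$ largest weights of each neuron and use the pruned layer as a filter. There we also determine how often sparsity may fail. Failure probability $s^{-Ck}$ still permits the full speedup, while at failure probability $s^{-k/2}$ there are layers on which no activation predictor saves more than a polylogarithmic factor.
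\end{abstract}

\section{Introduction}\label{sec:intro}

In the MLP blocks of a trained transformer, a typical token activates a small fraction of the hidden neurons, sometimes about $3\%$ \citep{li2023lazy}. The other neurons contribute nothing to the output, yet computing them accounts for most of the cost of the block. A number of systems try to recover this cost with an \emph{activation predictor}: a small model proposes a list of neurons, and only those are evaluated \citep{liu2023dejavu,alizadeh2024flash,serbin2026svdp}.

\citet{adkm} point out that the speedups obtained in practice are far from the factor of $33$ that such a sparsity level suggests. To understand what sparsity is good for, they introduce the class of sparsely activated networks and prove that it is easier to PAC learn than the class of dense networks. Their stated hope is for a theory that leads to faster inference and training. Their learning algorithm runs in quasi-polynomial time and does not address the cost of running a given network. That cost is the subject of this paper: \emph{if only $k$ neurons fire, can we find them without computing all the others?}

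\begin{definition}[Sparsely Activated Layers; cf.\ \citealp{adkm}]
A \emph{layer} consists of $s$ affine functions $z_j(x)=\ang{w_j,x}-b_j$ on $\R^n$. Its \emph{active set} at $x$ is $R(x):=\{j\in[s]:z_j(x)>0\}$. The layer is \emph{$k$-sparse on} a set $\mathcal X$ if $|R(x)|\le k$ for all $x\in\mathcal X$.
\end{definition}

The layer may be preprocessed once, after which inputs arrive one at a time. Given any list $L\supseteq R(x)$, the output $\sum_j u_j\max\{z_j(x),0\}$, with $u_j\in\R$ or $u_j\in\R^n$, can be computed exactly in time $O(n(1+|L|))$. So the benchmark is $O(kn)$, the cost of a forward pass in which the active set is supplied for free.

Two things make this benchmark look out of reach. First, computing $R(x)$ is an instance of exact halfspace range reporting, and the known data structures for that problem give no polynomial saving in high dimension. Second, approximate inner products do not seem to help, since there is no margin: a pre-activation can be arbitrarily close to zero. We show that sparsity itself supplies a substitute for a margin. If many neurons were close to firing at $x$, a suitable perturbation of $x$ would make more than $k$ of them fire together. Most of the work goes into finding such a perturbation without leaving the domain, since every input is an extreme point of the domain's convex hull.

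\paragraph{Inference under the uniform distribution.}
We begin with the main setting of \citet{adkm}, the uniform distribution $\cU$ on $\sbit^n$. Here we allow sparsity to fail occasionally, and write
\[
\pi_k:=\Pr_{x\sim\cU}\big[\,|R(x)|>k\,\big].
\]

\begin{theorem}[Informal; see Theorem~\ref{thm:uniform}]\label{thm:uniform-inf}
There is an absolute constant $C$ such that the following holds for every layer with $\pi_k\le s^{-Ck}$. Keep the $O(k\log^3 s)$ largest weights of each neuron, and lower its threshold by $O(\sqrt{\log s})$ times the norm of the discarded weights. On a uniform input, the pruned layer has $O(k)$ active neurons in expectation, and with probability $1-s^{-2}$ they include all of $R(x)$. The exact forward pass therefore takes expected time $O(kn+ks\log^3 s)$.
\end{theorem}

The theorem covers all layers that are $k$-sparse on the whole cube, with no bound on weights or biases. \citet{adkm} exhibit such layers whose weight vectors are dense, and note that it is unclear how activation sparsity relates to weight sparsity. Theorem~\ref{thm:uniform-inf} gives a relation: dense weights may be needed to compute the activations, but a weight-sparse layer always suffices to locate them. Since each neuron is pruned separately, the same time bound holds for a step of SGD (Remark~\ref{rem:sgd}).

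\paragraph{Lower bounds.}
The condition on $\pi_k$ is the right one, up to the constant in the exponent.

\begin{theorem}[Informal; see Section~\ref{sec:lower}]
There are layers with $\pi_k\le s^{-k/2}$ for which any predictor that succeeds with probability $1-s^{-2}$, whatever its architecture, either takes $\Omega(ns/\log^2 s)$ bits to describe or lists $\Omega(s/\log s)$ neurons. Even for layers that are $k$-sparse on the whole cube, a short list requires $\widetilde\Omega(s\min\{k,n\})$ bits.

If sparsity is promised only at the queried inputs, then under the OMv conjecture no data structure with polynomial preprocessing time obtains a polynomial speedup, even for $k=1$.
\end{theorem}

Thus a small \emph{typical} number of active neurons does not by itself guarantee a large speedup. The tail of that number matters. In this respect inference differs from learning, for which failure probability $1/\mathrm{poly}(n,s)$ is harmless \citep{adkm}.

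\paragraph{Inference under general distributions.}
The input to an MLP block in a transformer is normalized, so its natural domain is a sphere. For this domain we need no distributional assumption.

\begin{theorem}[Informal; see Theorem~\ref{thm:sphere} and Corollary~\ref{cor:sphere}]\label{thm:sphere-inf}
Every layer that is $k$-sparse on the unit sphere can be converted in polynomial time into a data structure of size $O(ns)$ that, for every unit vector $x$, computes the exact output in time $O(k(n+s)\log(2k)\log(s/\delta))$ with probability $1-\delta$.
\end{theorem}

The guarantee is in fact local. If the layer is $k$-sparse merely on the part of the unit ball within distance $\gamma$ of the given input, the time is $\tO(k(n+s)/\gamma^2)$. Because the outputs are exact, the theorem applies block by block to networks of any depth (Remark~\ref{rem:deep}). The algorithm uses the false alarms of a predictor to build a better predictor. We show that any $11k$ neurons that nearly fire at $x$ span a good approximation to $x$, and that a sketch centered at this approximation is twice as accurate. We also extend the hypercube result from the uniform distribution to every smoothed distribution (Theorem~\ref{thm:smoothed}).

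To our knowledge, these are the first results that turn activation sparsity into a polynomial speedup for exact inference with arbitrary weights, on new inputs, in the regime $s=\Theta(n)$ used in transformers. They are asymptotic statements, and we have not optimized the constants.

\subsection{Related Work}

The model is due to \citet{adkm}. \citet{li2026rademacher} obtain nearly tight Rademacher bounds for it. They also study layers that are sparse on an entire ball, and show that with suitable biases these have essentially the same statistical capacity as layers that are sparse only on the data. Neither paper considers evaluation time.

Practical methods select neurons by hashing \citep{chen2020slide}, by trained predictors \citep{liu2023dejavu,alizadeh2024flash}, or by training-free low-rank predictors \citep{serbin2026svdp}. The closest theoretical results concern the training of over-parameterized networks from a random initialization. \citet{song2021} find the active neurons by halfspace range reporting, with a preprocessing time exponential in the dimension. \citet{alman2023} remove the exponential cost for a fixed training set by storing all weight--data inner products, and prove a conditional lower bound for the dynamic problem. A different line of work approximates a target function by a newly constructed sparse architecture \citep{baykal2022,boix2025}. In particular, \citet{boix2025} shows that mixtures of experts can approximate certain dense maps on dictionary-sparse inputs, and cannot approximate the identity on Gaussian inputs. We evaluate the given network itself.

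Geometrically, Theorem~\ref{thm:sphere-inf} is a point location result for spherical caps that cover no point more than $k$ times. Classical halfspace reporting with near-linear space has query time about $s^{1-1/\lfloor n/2\rfloor}$ in fixed dimension $n$ \citep{matousek1992}. Data structures that exploit disjointness of balls, such as those of \citet{harpeled2014}, depend exponentially on the dimension.

Several of our tools are borrowed. Lemma~\ref{lem:erase} combines the sensitivity bound of \citet{kane2014} with the bucketing argument of \citet{peres2004}. Both are used by \citet{adkm}, and the resulting noise stability of biased halfspaces is known \citep[see][]{keller2019}. Splitting a halfspace into a head and a tail is standard \citep[e.g.,][]{servedio2007}. Section~\ref{sec:general} uses random projections \citep{jl1984} and a greedy iteration in the style of \citet{frankwolfe1956}, and its recentering is reminiscent of data-dependent hashing \citep{andoni2015}. The new ingredients are Lemmas~\ref{lem:joint} and~\ref{lem:refine}, and the algorithms built on them.

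\section{Preliminaries}\label{sec:prelims}

Throughout, $s\ge2$, $1\le k\le s$, $0<\delta\le1/2$, and $\|\cdot\|$ is the Euclidean norm. The notation $\tO$ hides factors polylogarithmic in $n$, $s$ and $1/\delta$. Time and space are measured on a real RAM with square roots, which can draw uniform and Gaussian samples at unit cost.

We use four standard estimates.
\begin{itemize}
\item (Hoeffding) For $v\ne0$ and $t\geq0$, we have $\Pr_{x\sim\cU}[\ang{v,x}>t]\le e^{-t^2/(2\|v\|^2)}$.
\item (Chernoff) A sum of independent random variables in $[0,a]$ with total mean $\mu$ is less than $\mu/2$ with probability at most $e^{-\mu/(8a)}$.
\item (Johnson--Lindenstrauss) If $G\in\R^{D\times n}$ has independent $N(0,1/D)$ entries and $0<\eps\le1/2$, then for all $u,v\in\R^n$,
\begin{equation}\label{eq:jl}
\Pr\big[\,|\ang{Gu,Gv}-\ang{u,v}|>\eps\|u\|\|v\|\,\big]\le4e^{-D\eps^2/8}.
\end{equation}
\item (Moderate deviations; \citealp[Chapter~VII]{feller1968}) If $\beta\ge1$ and $d/\beta^6$ exceeds a large absolute constant, then for uniform $x\in\sbit^d$,
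\begin{equation}\label{eq:moderate}
\Pr\big[x_1+\dots+x_d>\beta\sqrt d\,\big]=\Theta\big(e^{-\beta^2/2}/\beta\big).
\end{equation}
\end{itemize}

\subsection{Noise Stability and Erasures}

For $F\subseteq[n]$, let $x^F$ be obtained from $x$ by setting the coordinates in $F$ to zero. This point is the center of a subcube, so it has room to move in both directions along $F$. The next lemma allows us to count active neurons at such a center. We fix
\[
r:=\lceil8\ln s\rceil .
\]

\begin{lemma}\label{lem:erase}
Let $x\sim\cU$, and let $F$ contain each coordinate independently with probability $1/r$. For any collection of at most $s$ affine functions $f_j$,
\[
\E\,\#\{j:f_j(x)>0\}\le1+2\,\E\,\#\{j:f_j(x^F)>0\}.
\]
\end{lemma}

\begin{proof}
The functions with $\Pr[f_j(x)>0]<1/s$ contribute at most $1$ to the left side. Fix another function $f$ in the collection and let $p:=\Pr[f(x)>0]\ge1/s$. Let $x'$ be $x$ with the coordinates in $F$ flipped. We generate $(x,F)$ from independent uniform $a\in\sbit^n$, $\phi:[n]\to[r]$, $v\in\sbit^r$ and $e\in[r]$, by setting $x_i=a_iv_{\phi(i)}$ and $F=\phi^{-1}(e)$.

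Condition on $a$ and $\phi$. The indicator of $f(x)>0$ becomes a halfspace $g(v)$, with some mean $q$. Let $\zeta\in\sbit^r$ be the signs of its weights. Since $g$ is nondecreasing in each $\zeta_ev_e$,
\[
\Pr_{v,e}[f(x)>0\ge f(x')]=\frac1r\E_v[g(v)\ang{\zeta,v}]\le q\sqrt{\frac{2\ln(1/q)}r},
\]
with the right side read as $0$ if $q=0$. The inequality follows by optimizing over $t>0$ in Jensen's inequality $\exp(t\E[\ang{\zeta,v}\mid g(v)=1])\le e^{t^2r/2}/q$.

The function $q\sqrt{\ln(1/q)}$ is concave and $\E q=p$. Hence $\Pr[f(x)>0\ge f(x')]\le p\sqrt{2\ln(s)/r}\le p/2$. So with probability at least $p/2$, the function $f$ is positive at both $x$ and $x'$, and therefore at their midpoint $x^F$.
\end{proof}

\section{Inference over the Uniform Distribution}\label{sec:uniform}

For an integer $h$, the \emph{head} of $w_j$ consists of its $h$ entries of largest magnitude, with ties broken arbitrarily. The \emph{tail} $t_j\in\R^n$ is $w_j$ with its head replaced by zeros (so $t_j=0$ if $h\geq n$). Put $\beta:=\sqrt{2\ln(2s/\delta)}$, and define the pruned layer and its active set by
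\[
\hat z_j(x):=\ang{w_j-t_j,x}-b_j+\beta\|t_j\|,\qquad L(x):=\{j:\hat z_j(x)>0\}.
\]

\begin{theorem}\label{thm:uniform}
There are an absolute constant $C$ and a choice of $h=O(k\log^2s\,\log(s/\delta))$ such that every layer with $\pi_k\le(\delta/s)^{Ck}$ satisfies
\[
\Pr_{x\sim\cU}[R(x)\subseteq L(x)]\ge1-\delta\qquad\text{and}\qquad\E_{x\sim\cU}|L(x)|\le42k.
\]
Consequently, after $O(ns)$ preprocessing time, the output on a uniform input can be computed in expected time $O(kn+sh)$, and it is exact with probability at least $1-\delta$.
\end{theorem}

The first inequality is just Hoeffding's bound. For the second, we show that long lists would force $\pi_k$ to be large. The main step is to make many neurons fire at once, although their weights may point in conflicting directions. We give each neuron a random sign and let it cast a small vote on each free coordinate. The votes of $m$ neurons add up to only about $\sqrt m$ times a single vote, so each neuron can be given influence of order $1/\sqrt m$. This is the source of the linear dependence on $k$. We fix $m:=17k$.

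\begin{lemma}[Joint Activation]\label{lem:joint}
Fix $x\in\sbit^n$, $F\subseteq[n]$ and a set $S$ of $m$ neurons. Suppose that for each $j\in S$ there are $\tau_j>0$ and $a_j\in\R^n$ such that
\begin{enumerate}
\item[(i)] $z_j(x^F)>-\tau_j$;
\item[(ii)] $a_{ji}w_{ji}\ge0$ and $|a_{ji}|\le1/\sqrt{32m}$ for all $i$;
\item[(iii)] $\sum_{i\in F}|a_{ji}|\min\{|w_{ji}|,\tau_j/6\}\ge4\tau_j$.
\end{enumerate}
Draw $\xi\in\sbit^S$ and $U\in[-1,1]^n$ uniformly and independently, and define $y\in\sbit^n$ by
\begin{equation}\label{eq:y}
y_i:=\sign\Big(U_i+\sum_{j\in S}\xi_ja_{ji}\Big)\ \text{ for }i\in F,\qquad y_i:=x_i\ \text{ for }i\notin F.
\end{equation}
Then $\Pr[\,|R(y)|>k\,]\ge1/15$.
\end{lemma}

\begin{proof}
Fix $j\in S$ and write $z_j(y)=z_j(x^F)+Y$, where $Y:=\sum_{i\in F}w_{ji}y_i$. We show that $\Pr[Y\ge\tau_j]\ge1/8$.

Let $v_i:=\min\{|w_{ji}|,\tau_j/6\}$ and $\theta_i:=\sum_{t\in S\setminus\{j\}}\xi_ta_{ti}$. Call $i\in F$ \emph{open} if $|\theta_i|\le1/2$. By (ii) we have $\E\theta_i^2\le1/32$, so each $i\in F$ is open with probability at least $7/8$. By Markov's inequality and (iii), with probability at least $3/4$ over $(\xi_t)_{t\ne j}$,
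\[
\mu:=\sum_{i\text{ open}}|a_{ji}|v_i\ge2\tau_j .
\]
Condition on such signs. Call an open coordinate \emph{pivotal} if $|U_i+\theta_i|<|a_{ji}|$. These events are independent, and have probabilities exactly $|a_{ji}|$ because $|\theta_i|+|a_{ji}|\le1$. Thus $X:=\sum_{i\text{ pivotal}}v_i$ has mean $\mu$ and variance at most $\mu\tau_j/6$. Chebyshev's inequality gives
\[
\Pr[X<\tau_j]\le\Pr[\,|X-\mu|>\mu/2\,]\le\frac{4\tau_j}{6\mu}\le\frac13 .
\]
So $X\ge\tau_j$ with probability at least $1/2$ overall, and this event does not involve $\xi_j$.

Now change $\xi_j$ from $-1$ to $+1$. By the sign condition in (ii), no term $w_{ji}y_i$ of $Y$ decreases, and each pivotal term increases by $2|w_{ji}|\geq 2v_i$. When $X\ge\tau_j$, the two values of $Y$ thus differ by at least $2\tau_j$, and one of them has magnitude at least $\tau_j$. Hence $\Pr[|Y|\ge\tau_j]\ge1/4$. Negating $(\xi,U)$ negates $Y$ almost surely, so $\Pr[Y\ge\tau_j]\ge1/8$.

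By (i), the fraction of $S$ that is active at $y$ has expectation at least $1/8$. It is therefore at least $1/16$ with probability at least $1/15$. Finally, $m/16>k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Let $\lambda:=16\beta$ and $h:=\lceil32mr^2\lambda^2\rceil$. By Hoeffding's bound, each $j$ satisfies $|\ang{t_j,x}|\le\beta\|t_j\|$ except with probability $\delta/s$, and in that case
\begin{equation}\label{eq:sandwich}
z_j(x)\le\hat z_j(x)\le z_j(x)+2\beta\|t_j\|.
\end{equation}
This proves the first inequality.

Call $j$ \emph{short} if $t_j=0$, and \emph{long} otherwise. A short neuron is listed only when it is active, so short neurons contribute at most $k+s\pi_k\le k+1$ to $\E|L(x)|$. For a long neuron, let $\tilde w_j$ be obtained from $w_j$ by reducing the magnitude of each head entry to that of the smallest head entry, keeping its sign. Set
\[
e_j:=\tilde w_j/\|\tilde w_j\|,\qquad\tau_j:=2\beta\|\tilde w_j\|,\qquad a_j:=r\lambda e_j .
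\]
Then $\tau_j\ge2\beta\|t_j\|$. The largest magnitude in $\tilde w_j$ occurs at least $h$ times, so $\|e_j\|_\infty\le1/\sqrt h$. In particular $a_j$ satisfies condition (ii) of Lemma~\ref{lem:joint}.

Draw $F$ as in Lemma~\ref{lem:erase}, and let $N$ be the set of long neurons with $z_j(x^F)>-\tau_j$. We claim that
\begin{equation}\label{eq:N}
\Pr_{x,F}[\,|N|\ge m\,]\le2/s .
\end{equation}
Given the claim, $\E|N|\le m+2$. Lemma~\ref{lem:erase}, applied to the functions $z_j+\tau_j$, shows that at most $2m+5$ long neurons in expectation have $z_j(x)>-\tau_j$. Any other long neuron is listed only if \eqref{eq:sandwich} fails for it. Hence $\E|L(x)|\le(k+1)+(2m+5)+\delta\le42k$. The time bounds follow, since each head can be found by linear-time selection. It remains to prove \eqref{eq:N}, which we do in three steps.

\emph{Step 1: the set $F$ meets every long neuron.} Call $F$ \emph{good} if $\sum_{i\in F}e_{ji}^2\ge1/(2r)$ for all long $j$. By the Chernoff bound, $F$ is good except with probability $se^{-h/(8r)}\le1/s$. We have $|\tilde w_{ji}|\le|w_{ji}|$ and $|\tilde w_{ji}|\le\|\tilde w_j\|/\sqrt h\le\tau_j/6$. So for good $F$,
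\[
\sum_{i\in F}|a_{ji}|\min\{|w_{ji}|,\tau_j/6\}\ \ge\ r\lambda\|\tilde w_j\|\sum_{i\in F}e_{ji}^2\ \ge\ 8\beta\|\tilde w_j\|\ =\ 4\tau_j ,
\]
which is condition (iii).

\emph{Step 2: perturbed points are rarely dense.} Draw $U\in[-1,1]^n$ uniformly, independently of $(x,F)$. For every set $S$ of $m$ long neurons and every $\xi\in\sbit^S$, let $y^{S,\xi}$ be the point defined by \eqref{eq:y}. Call $(S,\xi)$ \emph{balanced} if $\|\sum_{j\in S}\xi_je_j\|^2\le30m$. Let $\mathcal E$ be the event, over $(x,F,U)$, that $|R(y^{S,\xi})|>k$ for some balanced pair.

Fix a balanced pair. Over the randomness of $(x,F,U)$, the coordinates of $y^{S,\xi}$ are independent. Since $|\E\sign(U_i+t)|\le|t|$ for all $t$, their means $\mu_i$ satisfy
\[
|\mu_i|\le\frac1r\Big|\sum_{j\in S}\xi_ja_{ji}\Big|=\lambda\Big|\sum_{j\in S}\xi_je_{ji}\Big| .
\]
The density of $y^{S,\xi}$ with respect to $\cU$ therefore has second moment $\prod_i(1+\mu_i^2)\le e^{30\lambda^2m}$. By Cauchy--Schwarz, $\Pr[|R(y^{S,\xi})|>k]\le e^{15\lambda^2m}\sqrt{\pi_k}$. There are at most $(2s)^m$ pairs, and $\lambda^2m=O(k\log(s/\delta))$. So if $C$ is large enough,
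\begin{equation}\label{eq:E}
\Pr[\mathcal E]\le(2s)^me^{15\lambda^2m}\sqrt{\pi_k}\le\frac1{30s}.
\end{equation}

\emph{Step 3: a large $N$ produces a dense point.} Fix $(x,F)$ with $F$ good and $|N|\ge m$, and choose $S\subseteq N$ of size $m$. All three conditions of Lemma~\ref{lem:joint} hold. For uniform $\xi$, we have $\E\|\sum_{j\in S}\xi_je_j\|^2=m$, so $(S,\xi)$ is unbalanced with probability at most $1/30$. It follows that $\Pr_U[\mathcal E\mid x,F]\ge1/15-1/30=1/30$. Comparing with \eqref{eq:E}, the probability that $F$ is good and $|N|\ge m$ is at most $1/s$. Together with Step~1, this proves \eqref{eq:N}.
\end{proof}

\begin{remark}[Training]\label{rem:sgd}
Consider plain SGD on a one-hidden-layer network, with a fresh uniform input at each step and with the ReLU derivative at $0$ taken to be $0$. A step changes only the active neurons, and each of them can be pruned again in $O(n)$ time. Hence, as long as the current layer satisfies $\pi_k\le(\delta/s)^{Ck}$, a complete training step takes expected time $O(kn+sh)$. With probability at least $1-\delta$, it produces exactly the same update as the dense computation.
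\end{remark}

\section{Lower Bounds for Finding the Active Neurons}\label{sec:lower}

We now show that the hypothesis of Theorem~\ref{thm:uniform} and the size of its predictor are both close to optimal. We then consider layers that are sparse only at the queried inputs.

\paragraph{Lower Bounds for Predictors}
A \emph{predictor} is any map $P$ from $\sbit^n$ to subsets of $[s]$. A \emph{$B$-bit scheme} is a family $\cP$ of at most $2^B$ predictors, from which one may choose after seeing the layer. Any architecture whose parameters occupy $B$ bits is such a scheme, however it is trained and however long it takes to run. For example, on layers with $O(\log n)$-bit integer weights, the pruned layers of Section~\ref{sec:uniform} form an $O(sh\log n)$-bit scheme.

\begin{theorem}\label{thm:predictor}
There are absolute constants $c,C_0>0$ such that the following holds. Let $\beta\ge1$ and $C_0\beta^6\le d\le n$. Draw $w_1,\dots,w_s$ independently and uniformly from $\sbit^d\times\{0\}^{n-d}$, and set $b_j=\beta\sqrt d$. Let $\cP$ be a fixed $B$-bit scheme with $B\le csd/\beta^4$. With probability at least $0.9$ over the layer, every $P\in\cP$ satisfies
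\[
\E_{x\sim\cU}|P(x)\cap R(x)|\ge\tfrac12\E_{x\sim\cU}|R(x)|\quad\Longrightarrow\quad\E_{x\sim\cU}|P(x)|\ge cs/\beta^2 .
\]
\end{theorem}

\begin{proof}
Every neuron fires with the same probability $p$, given by \eqref{eq:moderate}. Say that a set $A\subseteq\sbit^n$ \emph{covers} a weight vector $w$ if $\Pr_x[x\in A\text{ and }\ang{w,x}>\beta\sqrt d]\ge p/4$. Let $\alpha:=c_0/\beta^2$ for a small constant $c_0$. We claim that a set $A$ of measure at most $\alpha$ covers at most an $e^{-d/(4\beta^4)}$ fraction of the weight vectors.

Suppose otherwise. Let $M:=\lceil1/p\rceil$, so that $M\le e^{d/(4\beta^4)}$ if $C_0$ is large. For each $w$, at most an $e^{-d/(2\beta^4)}$ fraction of the vectors $w'$ have $\ang{w,w'}>d/\beta^2$. So we can greedily choose $M$ covered vectors with pairwise inner products at most $d/\beta^2$. Two of them, $w$ and $w'$, fire together with probability at most
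\[
\Pr_x\big[\ang{w+w',x}>2\beta\sqrt d\,\big]\le\exp\Big(-\frac{\beta^2}{1+\beta^{-2}}\Big)\le e^{1-\beta^2}=O(\beta^2p^2).
\]
Let $Z(x)$ be the number of chosen vectors that fire at $x$. Then $\E Z^2\le Mp+O(M^2\beta^2p^2)=O(\beta^2)$, while $\E[Z\mathbf 1_A]\ge Mp/4\ge1/4$. By Cauchy--Schwarz, $A$ has measure $\Omega(1/\beta^2)$. For small $c_0$ this is a contradiction, which proves the claim.

Now fix $P\in\cP$ with $\E|P(x)|\le\alpha s/8$, and let $A_j:=\{x:j\in P(x)\}$. At most $s/8$ of these sets have measure above $\alpha$. If $\E|P(x)\cap R(x)|\ge sp/2$, then $A_j$ covers $w_j$ for at least $s/3$ indices $j$. At least $s/5$ of these indices have $A_j$ of measure at most $\alpha$. The $w_j$ are independent, so by the claim this has probability at most $2^se^{-sd/(20\beta^4)}$. A union bound over $\cP$ completes the proof, for $c$ small and $C_0$ large.
\end{proof}

\begin{corollary}\label{cor:lower}
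There are absolute constants $c_1,C_1>0$ such that the following holds for $s\ge C_1$. Say that a scheme \emph{handles} a layer if it contains a predictor with $\Pr_{x\sim\cU}[R(x)\subseteq P(x)]\ge1-s^{-2}$ and $\E_{x\sim\cU}|P(x)|\le c_1s/\log s$.
\begin{enumerate}
\item[(a)] If $n\ge C_1\log^3s$, a $B$-bit scheme that handles all layers with $\pm1$ weights and $\pi_k\le s^{-k/2}$ has $B\ge c_1ns/\log^2s$.
\item[(b)] If $\min\{n,k\}\ge C_1\log^3s$, a $B$-bit scheme that handles all layers with weights in $\{-1,0,1\}$ that are $k$-sparse on $\sbit^n$ has $B\ge c_1s\min\{n,k\}/\log^2s$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $d=n$ for (a) and $d=\min\{n,k\}$ for (b). By \eqref{eq:moderate}, there is $\beta=\Theta(\sqrt{\log s})$ with $\Omega(s^{-1/2})\le sp\le s^{-1/2}/10$. For each fixed $x$, the neurons of the random layer fire independently with probability $p$. Hence $\E\pi_k\le(sp)^k$, and $\pi_k\le s^{-k/2}$ with probability at least $0.9$. In case (b) this forces $\pi_k=0$, since $\pi_k$ is a multiple of $2^{-d}$ and $s^{-k/2}<2^{-d}$. A predictor that fails with probability at most $s^{-2}$ misses at most $1/s\le sp/2$ active neurons in expectation. Both parts now follow from Theorem~\ref{thm:predictor}.
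\end{proof}

These bounds should be compared with Theorem~\ref{thm:uniform} at $\delta=s^{-2}$. Note that Theorem~\ref{thm:predictor} does not rely on such a small error probability. Choosing $sp=\Theta(k)$ gives layers with $\Theta(k)$ active neurons on average, on which a predictor that finds just half of the activations saves a factor of at most $O(\log^2(2s/k))$.

\paragraph{Hardness When Only the Queries Are Sparse}
\citet{hkns2015} prove the following consequence of their online matrix--vector (OMv) conjecture. For no constant $\eps>0$ can one preprocess a matrix $M\in\{0,1\}^{N\times N}$ in polynomial time and then decide whether $u^\top Mv>0$ for $N$ successive pairs $u,v\in\{0,1\}^N$, in total time $O(N^{3-\eps})$ and with error probability at most $1/3$.

\begin{theorem}\label{thm:omv}
Assume the OMv conjecture, and let $0<\eps<1$ and $n=2s$. No data structure with polynomial preprocessing time can, for every layer and every $x\in\sbit^n$ with $|R(x)|\le1$, return $R(x)$ in time $O(n^{2-\eps})$ with probability at least $2/3$.
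\end{theorem}

\begin{proof}
Let $s=N$, identify $\sbit^n$ affinely with the set of pairs $(u,v)$, and put
\[
z_j(u,v):=(Mv)_j-N(1-u_j)-\tfrac12 .
\]
Neuron $j$ is active exactly when $u_j(Mv)_j>0$. Given a query $(u,v)$, we isolate an active neuron by subsampling. For each $\ell\in\{0,\dots,\lceil\log_2N\rceil\}$, keep each $1$ of $u$ independently with probability $2^{-\ell}$. Run the data structure on the result for its allotted time, and check the first neuron it reports in $O(N)$ time. If $u^\top Mv=0$, no check succeeds. If $a\ge1$ neurons are active at $(u,v)$ and $2^{\ell-1}<a\le2^\ell$, then exactly one of them survives with probability at least $1/(2e)$. Repeating with $O(\log N)$ independent copies of the data structure reduces the error to $1/(3N)$ per query. The total time for $N$ queries is $O(N^{3-\eps}\log^2N)$, a contradiction.
\end{proof}

\section{Inference under General Distributions}\label{sec:general}

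The hypercube lies on a sphere, so Theorem~\ref{thm:omv} applies to normalized inputs too: sparsity at $x$ alone is not enough. We now show that sparsity \emph{near} $x$ is enough. For a unit vector $x$ and $\gamma\in(0,1]$, let
\[
\cN_\gamma(x):=\{y:\|y\|\le1,\ \|y-x\|\le2\gamma\}.
\]
In particular, $\cN_1(x)$ is the unit ball.

\begin{theorem}\label{thm:sphere}
Given any layer and parameters $k,\gamma,\delta$, one can build in time $O(ns\min\{n,s\})$ a randomized data structure of size $O(ns)$ with the following property. For every unit vector $x$, with probability at least $1-\delta$, it returns $R(x)$, and if the layer is $k$-sparse on $\cN_\gamma(x)$ it does so in time
\[
O\Big(\frac{k(n+s)}{\gamma^2}\,\log(2k)\log(s/\delta)\Big).
\]
\end{theorem}

\begin{corollary}\label{cor:sphere}
If the layer is $k$-sparse on the unit sphere, then for every unit vector the exact output can be computed in time $O(k(n+s)\log(2k)\log(s/\delta))$, with probability at least $1-\delta$.
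\end{corollary}

\begin{proof}
Each point of the ball lies on a chord, and a neuron active at that point is active at an endpoint of the chord. So the layer is $\min\{2k,s\}$-sparse on the ball. Apply Theorem~\ref{thm:sphere} with $\gamma=1$.
\end{proof}

Neurons with $w_j=0$ are constant and can be set aside. Rescaling the others does not change $R(x)$, so we assume $\|w_j\|=1$. For a query $x$, write
\[
d_j:=\|w_j-x\|,\qquad\kappa:=\frac1{8\sqrt k}.
\]

A random projection to $\tO(k)$ dimensions estimates each $z_j(x)$ to within about $\kappa$. This alone can leave almost all neurons undecided. For example, let $x,e_1,\dots,e_s$ be orthonormal, let $w_j=(x+e_j)/\sqrt2$, and let $b_j=\sqrt{(1+1/k)/2}$. The average of any $k$ weight vectors has norm $b_j$, so the layer is $k$-sparse on the ball. Yet every neuron is within $O(1/k)$ of firing at $x$. In this example, the average of $k$ undecided weight vectors is a good approximation to the direction of $x$. The next lemma shows that something similar always happens.

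\begin{lemma}[Near Misses Locate the Input]\label{lem:refine}
Let $x$ be a unit vector, let $\theta\in(0,1]$, and suppose that the layer is $k$-sparse on $\cN_\theta(x)$. Let $S$ be a set of $11k$ neurons with
\begin{equation}\label{eq:critical}
z_j(x)\ge-\kappa\theta d_j/256\qquad\text{for all }j\in S.
\end{equation}
Then some $j\in S$ has $d_j<4\theta/\kappa$. Moreover, given the Gram matrix of $(w_j)_{j\in S}$, one can find in time $O(kn+k^2)$ a linear combination $p$ of $k+1$ of these vectors with $\|x-p\|\le\theta/2$.
\end{lemma}

\begin{proof}
Write $w_j=\alpha_jx+v_j$ with $v_j\perp x$. Then $d_j^2=2(1-\alpha_j)$ and $\|v_j\|^2=d_j^2(1+\alpha_j)/2$. For $g\perp x$ with $\|g\|\le\theta$, the point $y(g):=\sqrt{1-\|g\|^2}\,x+g$ lies in $\cN_\theta(x)$, and
\begin{equation}\label{eq:move}
z_j(y(g))\ge z_j(x)+\ang{v_j,g}-\max\{\alpha_j,0\}\,\|g\|^2 .
\end{equation}
We divide $S$ into three types, and show that the first two are small.

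\emph{Type 1: $\alpha_j\le-1/2$.} By \eqref{eq:critical} and $d_j\le2$, such a neuron has $z_j((1-\theta)x)\ge-\theta/128+\theta/2>0$. Since $(1-\theta)x\in\cN_\theta(x)$, there are at most $k$ neurons of this type.

\emph{Type 2: $\alpha_j>-1/2$ and $\alpha_j\theta\le\kappa d_j/4$.} Here $d_j>0$ and $\|v_j\|\ge d_j/2$. Suppose that we could pick $9k$ such neurons. Let $g_0:=\sum_j\xi_jv_j/\|v_j\|$, summed over them with independent uniform signs, and let $N$ be the number of them with $\ang{v_j,g_0}\ge\|v_j\|$. Each is counted with probability at least $1/4$: it suffices that $\xi_j=1$ and that the other terms, whose sum is symmetric, contribute a nonnegative amount. Also $\E\|g_0\|^2=9k$. So some choice of signs has $N-\|g_0\|^2/8\ge9k/8$. For this choice $N>k$, and $\|g_0\|^2\le63k$ because $N\le9k$. The vector $g:=\kappa\theta g_0$ then has norm at most $\theta$. By \eqref{eq:move}, each of the $N$ neurons satisfies
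\[
z_j(y(g))\ge\kappa\theta d_j\Big(-\frac1{256}+\frac12-\frac14\Big)>0 .
\]
This contradicts sparsity, so there are fewer than $9k$ neurons of this type.

\emph{Type 3: $\alpha_j\theta>\kappa d_j/4$.} At least $k+1$ neurons remain, and all are of this type. Let $T$ consist of $k+1$ of them. We can find $T$ in time $O(kn)$ by computing the $\alpha_j$. For $j\in T$ we have $0<\alpha_j\le1$, and so $d_j<4\theta/\kappa$. This is the first assertion. Put $q_j:=v_j/\alpha_j=w_j/\alpha_j-x$. From $\|v_j\|\le d_j$ and \eqref{eq:critical},
\[
\|q_j\|<4\theta/\kappa\qquad\text{and}\qquad z_j(x)>-\alpha_j\theta^2/64 .
\]

Let $q^*$ be the point of least norm in the convex hull of $\{q_j:j\in T\}$. We claim that $\|q^*\|\le\theta/4$. Otherwise, take $g:=(\theta/8)\,q^*/\|q^*\|$. Minimality of $q^*$ gives $\ang{q_j,q^*}\ge\|q^*\|^2$, so $\ang{q_j,g}>\theta^2/32$. By \eqref{eq:move}, every $j\in T$ has
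\[
z_j(y(g))>\alpha_j\theta^2\Big(-\frac1{64}+\frac1{32}-\frac1{64}\Big)=0,
\]
which again contradicts sparsity.

It remains to find a short vector in this convex hull. Let $Q_0:=0$ and $Q_{\ell+1}:=Q_\ell+q_j$, where $j\in T$ minimizes $\ang{Q_\ell,q_j}$. The minimum is at most $\ang{Q_\ell,q^*}\le\|Q_\ell\|\theta/4$. Hence
\[
\|Q_{\ell+1}\|^2\le(\|Q_\ell\|+\theta/4)^2+(4\theta/\kappa)^2,
\]
and by induction $\|Q_\ell\|\le\ell\theta/4+4\theta\sqrt\ell/\kappa$. For $\ell=256/\kappa^2=O(k)$, the point $p:=x+Q_\ell/\ell$ is within $\theta/2$ of $x$. It is an average of the vectors $x+q_j=w_j/\alpha_j$, so it has the required form. Finally, $\ang{q_i,q_j}=\ang{w_i,w_j}/(\alpha_i\alpha_j)-1$. So the $k+1$ numbers $\ang{Q_\ell,q_j}$ and the coefficients of $p$ can be maintained in $O(k)$ time per iteration.
\end{proof}

The point of expressing $p$ through a few weight vectors is that all the products $\ang{w_j,p}$ can then be obtained exactly from a stored Gram matrix, in $O(k)$ time each. Only the residual $x-p$ has to be sketched.

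\begin{proof}[Proof of Theorem~\ref{thm:sphere}]
Set
\[
\eps:=\kappa\gamma/1536,\qquad J:=\lceil\log_2(8/\kappa)\rceil+1,\qquad D:=\lceil8\eps^{-2}\ln(4s(J+1)/\delta)\rceil .
\]
We will obtain query time $O(JD(n+s))$, which is the stated bound. If $JD>\min\{n,s\}$, evaluating all neurons already meets it, so assume $JD\le\min\{n,s\}$.

\emph{Preprocessing.} Divide the neurons into $\lceil s/n\rceil$ groups of size at most $n$, and store the Gram matrix of each group. Draw independent $D\times n$ matrices $G_0,\dots,G_J$ as in \eqref{eq:jl}, and store them together with all vectors $G_iw_j$. This takes time $O(ns\min\{n,s\})$ and space $O(ns)$. Each group is itself a layer that inherits the sparsity assumption, and a query treats each group separately. Below, $j$ ranges over one group and $d_{\min}:=\min_jd_j$.

\emph{Query.} Let $t$ minimize $\|G_0(w_t-x)\|$. If $d_t\le1$, start with $(p,\eta):=(w_t,d_t)$, and otherwise start with $(p,\eta):=(0,1)$. For $i=1,\dots,J$, perform the following round.
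\begin{enumerate}
\item For each $j$, compute
\[
\hat z_j:=\ang{w_j,p}-b_j+\ang{p,x-p}+\ang{G_i(w_j-p),G_i(x-p)}+\eps\eta\|w_j-p\|,
\]
and let $L:=\{j:\hat z_j>0\}$.
\item If $|L|<11k$, evaluate the neurons of $L$ exactly, return the active ones, and stop.
\item Otherwise, run the procedure of Lemma~\ref{lem:refine} on $11k$ members of $L$, with $\theta=\gamma\eta$. If it produces a point $p'$ with $\|x-p'\|\le\eta/2$, replace $(p,\eta)$ by $(p',\eta/2)$.
\end{enumerate}
If step 3 produces no such point, or all $J$ rounds pass without stopping, evaluate the whole group directly.

\emph{Correctness.} The inequality $\|x-p\|\le\eta\le1$ always holds. The pair $(p,\eta)$ used in round $i$ is independent of $G_i$. So by \eqref{eq:jl} and a union bound over all groups, with probability at least $1-\delta$, each $\|G_0(w_j-x)\|^2$ is within $\eps d_j^2$ of $d_j^2$, and each sketched product in step 1 has error at most $\eps\eta\|w_j-p\|$. Assume this event. Since $\ang{w_j,x}=\ang{w_j,p}+\ang{p,x-p}+\ang{w_j-p,x-p}$, we get
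\begin{equation}\label{eq:sandwich2}
z_j(x)\le\hat z_j\le z_j(x)+2\eps\eta\|w_j-p\| .
\end{equation}
Thus $L$ contains every active neuron of the group, and the answer is correct.

\emph{Number of rounds.} Suppose that the layer is $k$-sparse on $\cN_\gamma(x)$. We show that the query stops in step 2. If $\eta=0$, then $\hat z_j=z_j(x)$ and it stops at once, so assume $\eta>0$. The choice of $t$ gives $d_t\le2d_{\min}$, and so $\eta\le2d_{\min}$ throughout. Therefore $\|w_j-p\|\le d_j+\eta\le3d_j$. By \eqref{eq:sandwich2}, every $j\in L$ has
\[
z_j(x)>-6\eps\eta d_j=-\kappa\theta d_j/256 .
\]
Since $\theta\le\gamma$, Lemma~\ref{lem:refine} applies whenever step 3 is reached. It shows that step 3 succeeds, and also that $\eta\ge\theta>\kappa d_{\min}/4$. But in round $J$ we would have $\eta\le2^{2-J}d_{\min}\le\kappa d_{\min}/4$. So the query stops in step 2 of round $J$ at the latest.

\emph{Time.} The point $p$ is always a known combination of at most $k+1$ weight vectors of the group. Forming $p$ and computing $G_ip$, $G_ix$, $\|p\|$ and $\ang{p,x}$ takes time $O(Dn)$. Each $\hat z_j$ then takes time $O(k+D)$, using the Gram matrix and $\|w_j-p\|^2=1-2\ang{w_j,p}+\|p\|^2$. Steps 2 and 3 take time $O(kn+k^2)$. Since $k\le D\le n$, the initialization and each round cost $O(Dn)$ per group. The total is $O(JDn\lceil s/n\rceil)=O(JD(n+s))$.
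\end{proof}

\begin{remark}[Deep Networks]\label{rem:deep}
LayerNorm and RMSNorm output an affine image of a point in the unit ball. The affine map can be absorbed into the next layer, and one dummy coordinate turns the point into a unit vector. So Theorem~\ref{thm:sphere} with $\gamma=1$ applies to any MLP block that is $k$-sparse on this ball, whatever attention layers or residual connections precede it. The activation can be any function that vanishes when $z_j\le0$, such as a squared or gated ReLU. The true input of each block does not depend on our random matrices. Hence a computation that makes $T$ calls to such blocks is reproduced exactly with probability at least $1-T\delta$.
\end{remark}

\paragraph{Smoothed distributions on the hypercube.}
A distribution on $\sbit^n$ is \emph{$\rho$-smoothed} if it is obtained from an arbitrary distribution by replacing each coordinate, independently with probability $\rho$, by a uniform sign. The tail of a neuron need not be centered under such a distribution, so we sample from it instead of discarding it. The proof of the following theorem is in Appendix~\ref{apx:smoothed}.

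\begin{theorem}\label{thm:smoothed}
Let the layer be $k$-sparse on $\sbit^n$, and let $\rho\in(0,1]$. One can sample in polynomial time a layer with $O(k\rho^{-2}\log^2s\,\log(s/\delta))$ nonzero weights per neuron, whose active set $L(x)$ has the following properties. For every $x\in\sbit^n$, we have $\Pr[R(x)\subseteq L(x)]\ge1-\delta$. For $x$ drawn independently from any $\rho$-smoothed distribution, we have $\E|L(x)|\le42k$, where the expectation is over $x$ and the sampled layer.
\end{theorem}

\section{Discussion \& Future Directions}\label{sec:conclusion}

We have shown that the input dependence of activation sparsity is not in itself an obstacle to fast inference. When sparsity holds across the domain, the active neurons can be found in time $\tO(k(n+s))$, which for $s=O(n)$ is essentially the cost of evaluating them. When sparsity holds only for typical inputs, there may be no useful predictor at all. We do not claim that present-day transformers satisfy the stronger hypothesis. Our results suggest measuring the number of active neurons under adversarial perturbations of the hidden state, and perhaps regularizing it, since that is the quantity that controls the running time in Theorem~\ref{thm:sphere}.

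Three questions remain open. Our hypercube results need some randomness in the input, and we do not know whether time $\tO(k(n+s))$ is possible at every vertex with polynomial space. The data structure for the sphere stores Gram matrices, which are expensive to update, and it would be useful to support training steps in the same time as queries. Finally, Corollary~\ref{cor:lower} concerns predictors with a bounded description. Extending it to arbitrary data structures on uniform inputs would probably require an average-case hardness assumption.

\appendix

\section{Proof of Theorem~\ref{thm:smoothed}}\label{apx:smoothed}

Keep $m=17k$ and $r=\lceil8\ln s\rceil$, and set
\[
\eps:=\frac{\rho}{8r\sqrt{32m}},\qquad h:=\lceil8\eps^{-2}\ln(2s/\delta)\rceil .
\]
With this value of $h$, define the tails $t_j$, the short and long neurons, and the vectors $\tilde w_j$ as in Section~\ref{sec:uniform}. Short neurons are left unchanged, so at most $k$ of them are ever listed.

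For a long neuron, we sparsify the tail by Maurey's sampling method. Draw $h$ independent coordinates, choosing $i$ with probability $|t_{ji}|/\|t_j\|_1$. Starting from $\hat t_j=0$, add $\sign(t_{ji})\|t_j\|_1/h$ to the $i$-th entry of $\hat t_j$ each time $i$ is drawn. Define
\[
\hat z_j(x):=\ang{w_j-t_j+\hat t_j,x}-b_j+\eps\|t_j\|_1/2,\qquad\tau_j:=\eps\|\tilde w_j\|_1\ge\eps\|t_j\|_1 .
\]
This neuron has at most $2h$ nonzero weights. For fixed $x$, the number $\ang{\hat t_j,x}$ is an average of $h$ independent variables of magnitude $\|t_j\|_1$ and mean $\ang{t_j,x}$. By Hoeffding's inequality for bounded variables,
\begin{equation}\label{eq:sandwich3}
z_j(x)\le\hat z_j(x)\le z_j(x)+\tau_j
\end{equation}
except with probability $2e^{-h\eps^2/8}\le\delta/s$. A union bound proves the first property.

For the second, let $x$ be obtained from a point $x_0$ by rerandomizing the random set $V$ of coordinates. Let $F$ contain each element of $V$ independently with probability $1/r$. Then $F$ contains each coordinate independently with probability $\rho/r$. Let $N$ be the set of long neurons with $z_j(x^F)>-\tau_j$.

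We have $\|\tilde w_j\|_\infty\le\|\tilde w_j\|_1/h\le\tau_j/6$. By the Chernoff bound, except with probability $se^{-h\rho/(8r)}\le1/s$, every long neuron satisfies $\sum_{i\in F}|\tilde w_{ji}|\ge\rho\|\tilde w_j\|_1/(2r)$. In that case the vectors given by $a_{ji}:=\sign(w_{ji})/\sqrt{32m}$ satisfy condition (ii) of Lemma~\ref{lem:joint}, and also condition (iii), because
\[
\sum_{i\in F}|a_{ji}|\min\{|w_{ji}|,\tau_j/6\}\ge\frac{\rho\|\tilde w_j\|_1}{2r\sqrt{32m}}=4\tau_j .
\]
No vertex of the cube has more than $k$ active neurons, so the lemma then forces $|N|<m$. Thus $\E|N|\le m+1$.

Conditioned on $x_0$ and $V$, the point $x$ is uniform on a subcube. We apply Lemma~\ref{lem:erase} on this subcube to the functions $z_j+\tau_j$, and average over $x_0$ and $V$. This shows that at most $2m+3$ long neurons in expectation have $z_j(x)>-\tau_j$. Any other long neuron is listed only if \eqref{eq:sandwich3} fails for it. Hence $\E|L(x)|\le k+(2m+3)+\delta\le42k$. \qed

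\end{document}
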